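# The worst-case modulus of continuity in Kolmogorov–Chentsov type theorems on general metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kolmogorov–Chentsov theorem of Krätschmer and Urusov rests on a bound for the modulus of continuity that contains the logarithm of a covering number. We determine how much of this logarithm is necessary. Let $\varphi$ be any Young function, and consider processes on $N$-point metric spaces whose increments have $\varphi$-Orlicz norm at most the distance. Up to absolute constants, their largest possible expected Lipschitz constant is
$$\inf_{A\ge2}\Big\{\varphi^{-1}(AN)+\frac1{\ln A}\int_1^N\varphi^{-1}(u)\,\frac{du}{u}\Big\}.$$
The lower bound comes from graphs without short cycles, and the upper bound from chaining along random paths. For every $\varphi$ with finite entropy integral, this gives the exact order of the worst-case expected modulus on spaces with polynomial covering numbers. The logarithm disappears under moment conditions. It does not disappear under the tail form of Kolmogorov's condition with a logarithmic margin: there the Euclidean modulus $\delta^\alpha$ becomes, in the worst case, $(\delta\ln(1/\delta)/\ln\ln(1/\delta))^\alpha$.

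*Keywords:* Kolmogorov–Chentsov type theorems, covering numbers, Orlicz norms, chaining, graphs of large girth.

## 1 Introduction and main result

Consider a totally bounded metric space $(\Theta,d_\Theta)$ of diameter $\Delta(\Theta)$. Write $N(\eta)=N(\Theta,d_\Theta,\eta)$ for the least number of closed balls of radius $\eta$ that cover it. Krätschmer and Urusov [7] work under the assumption
$$N(\eta)\le C\eta^{-t}\quad\text{for }\eta\in\,]0,\Delta(\Theta)],\tag{1.1}$$
where $C,t>0$. Let $(X_\theta)_{\theta\in\Theta}$ be a process with values in a metric space $(\mathcal X,d_{\mathcal X})$. As in [7], all pairs $(X_\theta,X_\vartheta)$ are assumed to be Borel measurable in $\mathcal X^2$. For $\overline\Theta\subseteq\Theta$ we put
$$\xi(\theta,\vartheta):=d_{\mathcal X}(X_\theta,X_\vartheta),\qquad w(\overline\Theta,\delta):=\sup\{\xi(\theta,\vartheta)\mid\theta,\vartheta\in\overline\Theta,\ d_\Theta(\theta,\vartheta)\le\delta\}.$$

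A *Young function* is a convex increasing bijection $\varphi$ of $[0,\infty[$. Its Orlicz norm is $\|Y\|_\varphi:=\inf\{c>0\mid\mathbb E[\varphi(|Y|/c)]\le1\}$. We study the condition
$$\|\xi(\theta,\vartheta)\|_\varphi\le d_\Theta(\theta,\vartheta)\quad\text{for }\theta,\vartheta\in\Theta.\tag{1.2}$$
For $p\ge\max\{1,q\}$, the moment condition $\mathbb E[\xi^p]\le Md_\Theta^{\,q}$ of [7] is (1.2) with $\varphi(x)=x^p/M$ and the metric $d_\Theta^{\,q/p}$.

For real $N\ge1$ define
$$I(N):=\int_1^N\varphi^{-1}(u)\,\frac{du}u,\qquad\Psi(N):=\inf_{A\ge2}\Big\{\varphi^{-1}(AN)+\frac{I(N)}{\ln A}\Big\}.$$
Our main result identifies $\Psi$ as the exact cost of controlling all increments at once.

**Theorem 1.1.** *Let $\varphi$ be a Young function and $N\ge2$ an integer.*

*(i) There are a metric space $\Theta$ with at most $N$ points and a real-valued process satisfying (1.2) such that $w(\Theta,1)\ge\Psi(N)/800$ on every path.*

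*(ii) For every metric space $\Theta$ with at most $N$ points and every process satisfying (1.2),*
$$\mathbb E\Big[\max_{\theta\ne\vartheta}\frac{\xi(\theta,\vartheta)}{d_\Theta(\theta,\vartheta)}\Big]\le K\,\Psi(N),$$
*where $K$ is an absolute constant.*

**Remark 1.1.** The function $\Psi$ is nondecreasing, and $\Psi\ge\varphi^{-1}$. For $c\ge1$, concavity gives $\varphi^{-1}(cu)\le c\,\varphi^{-1}(u)$. Hence $I(cN)\le I(N)+(c-1)\varphi^{-1}(N)$, and so
$$\Psi(cN)\le3c\,\Psi(N).\tag{1.3}$$

For infinite spaces we obtain the following.

**Theorem 1.2.** *Let $\varphi$ be a Young function.*

*(i) Let $t>0$ satisfy $\int_0^1\varphi^{-1}(\eta^{-t})\,d\eta<\infty$. There are a compact space $\Theta$ satisfying (1.1) and a real-valued process with continuous paths satisfying (1.2) such that, on every path and for all $\delta\in\,]0,1]$,*
$$w(\Theta,\delta)\ge c\,\Big(\delta\,\Psi(\delta^{-t})+\int_0^\delta\varphi^{-1}(\eta^{-t})\,d\eta\Big).$$
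*Here $c>0$ and the constant $C$ in (1.1) depend only on $t$.*

*(ii) For every totally bounded $\Theta$, every process satisfying (1.2), every at most countable $\overline\Theta\subseteq\Theta$ and every $\delta>0$,*
$$\mathbb E[w(\overline\Theta,\delta)]\le K\Big(\delta\,\Psi(N(\delta))+\int_0^\delta\varphi^{-1}(N(\eta))\,d\eta\Big),$$
*where $K$ is an absolute constant.*

By (1.3), the two bounds have the same order on the class of spaces satisfying (1.1). This is a worst-case statement. An individual space may admit a better modulus.

The integral in Theorem 1.2 is the classical entropy integral of Kôno [6] and Pisier [11]. It pays for moving each point to a $\delta$-net with $N=N(\delta)$ elements. The difficulty lies in the increments between neighbouring points of that net, of which there may be about $N^2$. A union bound gives $\delta\varphi^{-1}(N^2)$; compare [15, Theorem 2.2.4].

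Talagrand [13, Lemma B.2.7] replaces these pairs by $AN$ pairs that are at most $\lceil\ln N/\ln A\rceil$ times longer. This yields a term of order
$$\delta\inf_{A\ge2}\Big\lceil\frac{\ln N}{\ln A}\Big\rceil\varphi^{-1}(AN).\tag{1.4}$$
His lemma reappears as [7, Lemma 6.1] and is the origin of the factor $(\ln N)^q$ in [7, Lemma 1.1]. As we recall, [13, Appendix B] also examines sharpness through an example. We therefore claim no priority for the bare fact that the entropy integral may need a correction. Our contribution is the order of that correction for every $\varphi$ and every $N$. It is not given by (1.4), even for powers.

Two other lines of work avoid the correction through additional assumptions. Kwapień and Rosiński [8] and Bednorz [2] obtain moduli in terms of majorizing measures, and their lossless results require $\varphi$ to grow faster than every power. Cox and van Winden [3, Section 8] assume that $\Theta$ is doubling, so that each point of a net has boundedly many neighbours.

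Finally, [7] leaves open how its approach relates to that of Potthoff [12], which starts from a tail bound for the increments. Theorem 4.1 answers one side of this question. The tail criterion for Hölder continuity fails on general spaces satisfying (1.1), and we find the modulus that replaces it.

Our upper bounds come from the next lemma, which replaces Talagrand's small set of pairs by measures of small mass. A *walk* in a graph is a sequence $\gamma=(\gamma_0,\dots,\gamma_l)$ in which consecutive vertices are adjacent. We write $|\gamma|=l\ge0$, and $\gamma^{(i)}=(\gamma_i,\dots,\gamma_l)$ for $i\le l$. The total mass of a measure $m$ is $|m|$.

**Lemma 1.1.** *Let $G$ be a graph with $N$ vertices, and let $B\ge2$. There are finitely supported measures $m_0,m_1,\dots$ on the walks of $G$ such that*
$$\sum_{i\ge0}B^i|m_i|\le B^6N\tag{1.5}$$
*and the following holds. For each edge $uv$ there is a random pair of walks, with law $\mathsf P$, which start at $u$ and $v$ and have a common endpoint. Each walk $\Gamma$ of the pair satisfies*
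$$\mathsf P\big(|\Gamma|\ge i,\ \Gamma^{(i)}=\gamma\big)\le m_i(\gamma)\quad\text{for all }i\text{ and }\gamma.\tag{1.6}$$

Several ingredients have precedents in the theory of graph spanners. The exponential weights in the proof of Lemma 1.1 are akin to the exponential shifts of [10] and [4]. Routing through increasingly sparse levels appears in [14]. Graphs of large girth are the standard obstruction to sparse spanners, see [1].

Section 2 characterizes the Young functions that need no correction and treats moment conditions. Section 3 constructs the examples, and Section 4 deals with tail conditions. The remaining proofs are collected in Section 5.

## 2 When the logarithm can be removed

**Corollary 2.1.** *For a Young function $\varphi$ the following are equivalent.*

*a) There is $K_\varphi<\infty$ such that, in the setting of Theorem 1.2 (ii), one always has*
$$\mathbb E[w(\overline\Theta,\delta)]\le K_\varphi\int_0^\delta\varphi^{-1}(N(\eta))\,d\eta.$$

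*b) $\sup_{N\in\mathbb N}\Psi(N)/\varphi^{-1}(N)<\infty$.*

**Proof.** Applying a) with $\delta=1$ to the example in Theorem 1.1 (i) gives b). The converse follows from Theorem 1.2 (ii), because $\delta\varphi^{-1}(N(\delta))$ is at most the integral. $\Box$

The next result shows that b) holds for the usual Young functions, and measures how badly it can fail. Put $L(N):=\ln N/\ln\ln N$ for $N\ge16$.

**Proposition 2.1.**

*(i) If $x\mapsto\ln\varphi(e^x)$ is convex, then $\Psi\le(e+1)\varphi^{-1}$.*

*(ii) If $\varphi(2x)\le b\,\varphi(x)$ for all $x\ge0$, then $\Psi\le(2+2\log_2b)\varphi^{-1}$.*

*(iii) Every Young function satisfies $\Psi(N)\le3L(N)\varphi^{-1}(N)$ for $N\ge16$. There is one with $\Psi(N)\ge L(N)\varphi^{-1}(N)/6$ for infinitely many integers $N$.*

**Proof.** (i) The function $y\mapsto\ln\varphi^{-1}(e^y)$ is concave, strictly increasing and $1$-Lipschitz. A supporting line at $\ln N$ gives some $\mu\in\,]0,1]$ with $\varphi^{-1}(u)\le\varphi^{-1}(N)(u/N)^\mu$ for all $u$. Then $I(N)\le\varphi^{-1}(N)/\mu$. Take $A=e^{1/\mu}$.

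(ii) Here $\varphi^{-1}(u/b)\le\varphi^{-1}(u)/2$, so $I(N)\le2\ln b\cdot\varphi^{-1}(N)$. Take $A=2$.

(iii) For the upper bound take $A=L(N)$, and use $I(N)\le\varphi^{-1}(N)\ln N$ and $\ln L(N)\ge\frac12\ln\ln N$.

For the example, we choose integers $N_j$ recursively, starting with $N_1=16$. Put $L_j=L(N_j)$, $s_1=1$ and $s_{j+1}=(1+L_j)s_j$. Take $N_{j+1}\ge(L_jN_j)^2$ so large that $s_{j+1}/N_{j+1}\le s_j/(2N_j)$. Then
$$\varphi^{-1}(u):=\min\{u,1\}+\sum_{j\ge1}s_j\min\{u/N_j,L_j\}$$
is a concave increasing bijection of $[0,\infty[$. It satisfies
$$\varphi^{-1}(\sqrt{N_j})\ge s_j,\qquad\varphi^{-1}(N_j)\le3s_j,\qquad\varphi^{-1}(L_jN_j)\ge L_js_j.$$
If $A\ge L_j$, then $\varphi^{-1}(AN_j)\ge L_js_j$. If $2\le A<L_j$, then $I(N_j)/\ln A\ge s_j\ln N_j/(2\ln L_j)\ge L_js_j/2$. Thus $\Psi(N_j)\ge L_j\varphi^{-1}(N_j)/6$. $\Box$

For moment conditions, the method also controls the $p$-th moment of the modulus. The proof is in Section 5.3.

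**Corollary 2.2.** *Assume (1.1) and $\mathbb E[\xi(\theta,\vartheta)^p]\le Md_\Theta(\theta,\vartheta)^q$ for all $\theta,\vartheta$, where $p>0$ and $q>t$. Then, for at most countable $\overline\Theta\subseteq\Theta$ and $\delta\in\,]0,\Delta(\Theta)]$,*
$$\mathbb E[w(\overline\Theta,\delta)^p]\le K(p,q,t)\,MC\,\delta^{q-t}.$$

Corollary 1.1 of [7] gives every exponent smaller than $q-t$. No larger exponent is possible. To see this, take about $\delta^{-t}$ points at mutual distance $\delta$ and a suitable multiple of the indicator of a uniformly chosen point.

## 3 Example: Graphs without short cycles

Let $1\le R\le1+\ln N$. We call a metric space $(V,d)$ an *$(N,R)$-block* if it has at most $N$ points, its diameter is at most $R$, and
$$N(V,d,\eta)\le2N\,2^{-\eta/2}\quad\text{for }0<\eta<R.\tag{3.1}$$
Our blocks come from a greedy construction in the spirit of Erdős and Sachs [5]. The graph distance of $G$ is denoted by $d_G$.

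**Lemma 3.1.** *Let $D\ge16$, $R\ge2$ and $N\ge D^R$ be integers. There is a graph $G=(V,E)$ with at most $N$ vertices and at least $ND/8$ edges, whose degrees lie in $[3,D]$ and which has no cycle of length at most $R$. With $d:=\min\{d_G,R\}$ it is an $(N,R)$-block.*

**Proof.** Take a graph on $N$ vertices that is edge-maximal subject to having degrees at most $D$ and no cycle of length at most $R$. Two vertices of degree less than $D$ are at distance at most $R-1$, since otherwise they could be joined. So there are at most $2D^{R-1}\le N/2$ such vertices, and the graph has at least $ND/4$ edges. Now delete vertices of degree at most $2$ for as long as there are any. This removes at most $2N\le ND/8$ edges.

Clearly $R\le\ln N$. For $\eta<R$, a maximal set with mutual distances greater than $\eta$ is an $\eta$-net. The balls of radius $j=\lfloor\eta/2\rfloor$ around its points are disjoint. Since no cycle has length at most $2j$, the non-backtracking walks of length $j$ from a given vertex have distinct endpoints. Each ball therefore contains at least $2^j$ points, which gives (3.1). $\Box$

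We use these graphs through the following random function. Choose an oriented edge $(u,v)$ uniformly, and let $\rho(x)\in[0,\infty]$ be the distance from $u$ to $x$ after the edge $uv$ has been deleted. Then
$$\rho(u)=0,\qquad\rho(v)\ge R,\tag{3.2}$$
and $\min\{\rho,R\}$ changes by at most $1$ along every other edge. For each $z\in V$ and $e\in E$ we have
$$\mathbb P(u=z)\le\frac4N,\qquad\mathbb P(uv=e)\le\frac8{ND}.\tag{3.3}$$

**Proposition 3.1.** *For every Young function $\varphi$ and integer $N\ge2$ there are a number $R$, an $(N,R)$-block $V$ and a real-valued process on $V$ satisfying (1.2) such that*
$$0\le X_x\le\Psi(N),\qquad\|X_x\|_\varphi\le R\qquad(x\in V),$$
*and $w(V,1)\ge\Psi(N)/800$ on every path.*

**Proof.** Suppose first that $\Psi(N)\le24\varphi^{-1}(N)$. Take $N$ points at mutual distance $R=1$, choose one point $u$ uniformly, and put $X_x=\varphi^{-1}(N/2)\mathbf 1_{\{x=u\}}$. All claims hold, because $\varphi^{-1}(N/2)\ge\varphi^{-1}(N)/2$.

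Now let $\Psi(N)>24\varphi^{-1}(N)$. Then $I(N)/\ln2>\varphi^{-1}(2N)$, so by continuity there is $A>2$ with
$$S:=\varphi^{-1}(AN)=\frac{I(N)}{\ln A}.$$
One of the two terms defining $\Psi$ increases in $A$ and the other decreases. Hence $S\le\Psi(N)\le2S$. From $12\varphi^{-1}(N)<S\le\varphi^{-1}(N)\ln N/\ln A$ we get $\ln N>12\ln A$.

Set
$$D:=\lceil8A\rceil,\qquad h:=\ln(2D)\le6\ln A,\qquad R:=\lfloor(\ln N)/h\rfloor.$$
Then $R\ge2$, $D^R\le N$ and $Rh\ge\frac12\ln N$. Take the graph of Lemma 3.1 and its random function $\rho$. Put $a_i:=\varphi^{-1}(N(2D)^{-i})$ for $0\le i<R$, and $a_i:=0$ for $R\le i\le\infty$. Define
$$f(x):=\min\Big\{S,\sum_{\rho(x)\le i<R}a_i\Big\},\qquad g(x):=a_{\rho(x)},\qquad X_x:=f(x)/33.$$

*The large increment.* By monotonicity of $\varphi^{-1}$,
$$\sum_{i<R}a_i\ge\frac1h\int_0^{Rh}\varphi^{-1}(Ne^{-s})\,ds\ge\frac{I(N)}{2h}\ge\frac S{12}.$$
By (3.2), it follows that $X_u-X_v\ge S/396\ge\Psi(N)/800$.

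*The increment condition.* If $\rho(x)=i$, then $u$ lies in the ball of radius $i$ around $x$, which has at most $2D^i$ points. So (3.3) gives
$$\mathbb E[\varphi(g(x))]\le\sum_{i\ge0}2D^i\cdot\frac4N\cdot N(2D)^{-i}=16.$$
Fix an edge $xy$. If it is not the chosen edge, then $|f(x)-f(y)|\le\max\{g(x),g(y)\}$. It is chosen with probability at most $1/(AN)$, and in that case $\varphi(|f(x)-f(y)|)\le\varphi(S)=AN$. Therefore $\mathbb E[\varphi(|f(x)-f(y)|)]\le33$, and convexity yields $\|X_x-X_y\|_\varphi\le1$.

By the triangle inequality, $\|X_x-X_y\|_\varphi\le d_G(x,y)$ for all $x,y$. Moreover $0\le f\le Rg$ and $\|g(x)\|_\varphi\le16$, so $\|X_x\|_\varphi\le R/2$. Hence also $\|X_x-X_y\|_\varphi\le R$, which completes the verification of (1.2). $\Box$

Next we assemble blocks into a compact space. Fix $t>0$ and put $N_k:=\lceil e^{kt}\rceil$. For $k\ge k_0\ge1$ let $(V_k,d_k)$ be an $(N_k,R_k)$-block. Let $\Theta$ be the disjoint union of these blocks and one further point $o$. For $x,y\in V_k$ set
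$$d_\Theta(x,y):=e^{-k}d_k(x,y),\qquad d_\Theta(x,o):=e^{-k}R_k.$$
For $x,y$ in different blocks set $d_\Theta(x,y):=d_\Theta(x,o)+d_\Theta(o,y)$.

**Lemma 3.2.** *This is a compact metric space, and it satisfies (1.1) with $C$ depending only on $t$.*

**Proof.** The triangle inequality holds because $d_k\le R_k$. Since $R_k\le2+kt$, the blocks converge to $o$, and the diameter of $\Theta$ is bounded in terms of $t$. The ball of radius $\eta$ around $o$ covers all blocks with $e^{-k}R_k\le\eta$, and (3.1) applies to the others. Thus
$$N(\eta)\le1+4\eta^{-t}\sum_k(\eta e^k)^t\,2^{-\eta e^k/2}.$$
The last sum is bounded uniformly in $\eta$. $\Box$

## 4 Tail conditions on the increments

Let $\alpha\in\,]0,1]$ and $t>0$. Let $\lambda\colon[0,\infty[\,\to[0,\infty[$ be concave, with
$$\liminf_{x\to\infty}\frac{\lambda(x)}{\ln x}>1,\qquad\lim_{x\to\infty}\frac{\lambda(x)}x=0.$$
Then $\lambda(x)$ and $x/\lambda(x)$ are nondecreasing. We replace (1.2) by the condition
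$$\mathbb P\big(\xi(\theta,\vartheta)>r^\alpha\big)\le M\,r^t\,e^{-\lambda(\ln(1/r))}\quad\text{whenever }r=d_\Theta(\theta,\vartheta)\in\,]0,1].\tag{4.1}$$

The choice $\lambda(x)=\kappa\ln(1+x)$ with $\kappa>1$ is the familiar tail form of Kolmogorov's criterion. For real-valued processes on $t$-dimensional Riemannian manifolds and $\alpha<1$, it gives local Hölder continuity of order $\alpha$; see [12] and [9, Section 4]. Under (1.1) alone the correct modulus is
$$\sigma(\delta):=\Big(\frac{\delta\,\ln(1/\delta)}{\lambda(\ln(1/\delta))}\Big)^\alpha.$$

**Theorem 4.1.** *Let $\alpha$, $t$ and $\lambda$ be as above.*

*(i) There are a compact space $\Theta$ satisfying (1.1) and a real-valued process with continuous paths satisfying (4.1) such that, on every path,*
$$\liminf_{\delta\to0}\frac{w(\Theta,\delta)}{\sigma(\delta)}>0.$$
*No modification of this process is Hölder-continuous of order $\alpha$.*

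*(ii) If $\Theta$ satisfies (1.1) and $\mathcal X$ is complete, then every process satisfying (4.1) has a continuous modification for which, almost surely,*
$$\limsup_{\delta\to0}\frac{w(\Theta,\delta)}{\sigma(\delta)}<\infty.$$

**Proof.** Write $\lambda_k=\lambda(k)$. Throughout, $k$ is sufficiently large. Call a pair of points *bad* if $\xi(\theta,\vartheta)>d_\Theta(\theta,\vartheta)^\alpha$.

(i) Put $D_k=\lceil e^{2\lambda_k}\rceil$ and $R_k=\lfloor tk/(3\lambda_k)\rfloor$. Then $D_k\ge16$, $R_k\ge2$, $D_k^{R_k}\le N_k$ and $8R_k\le k\le e^{\lambda_k}$. Build $\Theta$ from the corresponding graphs by Lemmas 3.1 and 3.2. Let $\rho_k$ be independent random functions on these graphs, as in Section 3. Define
$$X_o:=0,\qquad X_x:=\big(e^{-k}(R_k-\rho_k(x))^+\big)^\alpha\quad\text{for }x\in V_k.$$
We have $0\le X_x\le d_\Theta(x,o)^\alpha$, so the paths are continuous.

The same bound shows that a bad pair $x,y$ must lie in one block $V_k$ and satisfy $d_k(x,y)<R_k$. Fix a shortest walk between such points. The pair can be bad only if this walk contains the chosen edge. By (3.3), this has probability at most
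$$\frac{8R_k}{N_kD_k}\le e^{-kt-\lambda_k}.$$
The right-hand side of (4.1) increases in $r$, and $d_\Theta(x,y)\ge e^{-k}$. Hence (4.1) holds with $M=1$.

By (3.2), $w(\Theta,\delta)\ge(e^{-k}R_k)^\alpha$ for $e^{-k}\le\delta<e^{1-k}$. This gives the lower bound. Finally, $\sigma(\delta)/\delta^\alpha\to\infty$, and all modifications are indistinguishable because $\Theta$ is countable.

(ii) We may assume $M\ge1$. Constants $K$ in this part do not depend on $k$. Choose sets $V_k\subseteq V_{k+1}$ that are maximal in $\Theta$ with mutual distances greater than $e^{-k}$. By (1.1), $\operatorname{card}(V_k)\le Ke^{kt}$.

For $1\le s\le e^k$, concavity gives $\lambda(k-\ln s)\ge\lambda_k(1-k^{-1}\ln s)\ge\lambda_k-\ln s$. Therefore
$$\mathbb P\big((\theta,\vartheta)\text{ is bad}\big)\le Ms^{t+1}e^{-kt-\lambda_k}\quad\text{if }d_\Theta(\theta,\vartheta)\le se^{-k}.\tag{4.2}$$
For $s>e^k$ this holds trivially. Fix $\varepsilon\in\,]0,1[$ with $\sum_ke^{-(1-\varepsilon)\lambda_k}<\infty$.

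Join two points of $V_k$ by an edge if their distance is at most $5e^{-k}$. Apply Lemma 1.1 to this graph with $B=e^{\varepsilon\lambda_k/6}$. By (1.5) there is an integer $R_k\le Kk/\lambda_k$ with $|m_{R_k}|\le1/8$.

Put $i_0=0$ and $i_j=2^{j-1}$ for $j\ge1$. Call a walk $\gamma$ *$j$-bad* if the pair $(\gamma_0,\gamma_l)$ is bad, where $l=\min\{|\gamma|,\,i_{j+1}-i_j\}$. Let
$$\beta_k:=\sum_{j\ge0}m_{i_j}(\{\gamma\mid\gamma\text{ is }j\text{-bad}\}).$$
From (1.5) and (4.2) we obtain
$$\mathbb E[\beta_k]\le KB^6e^{-\lambda_k}\sum_{j\ge0}2^{-i_j}(5\cdot2^j)^{t+1}\le Ke^{-(1-\varepsilon)\lambda_k}.$$
So almost surely $\beta_k\le1/8$ for all large $k$.

Fix such an outcome and such a $k$, and let $uv$ be an edge. By (1.6), with $\mathsf P$-probability at least $1/2$, both walks $\Gamma$ attached to $uv$ are shorter than $R_k$ and no $\Gamma^{(i_j)}$ is $j$-bad. Take one such pair of walks and cut them at the times $i_j$. This gives
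$$\xi(u,v)\le2\sum_{j:\,i_j<R_k}(5\cdot2^je^{-k})^\alpha\le K(R_ke^{-k})^\alpha.\tag{4.3}$$

Assign to each $z\in V_{k+1}$ a parent in $V_k$ at distance at most $e^{-k}$. By (4.2) and the Borel–Cantelli lemma, almost surely none of these pairs is bad once $k$ is large. Following parents then takes any $\theta\in\Theta_0:=\bigcup_lV_l$ to a point $\theta_k\in V_k$ with
$$d_\Theta(\theta,\theta_k)\le2e^{-k},\qquad\xi(\theta,\theta_k)\le Ke^{-k\alpha}.$$
If $d_\Theta(\theta,\vartheta)\le e^{-k}$, then $\theta_k$ and $\vartheta_k$ are equal or adjacent. Together with (4.3), this shows that almost surely $w(\Theta_0,\delta)\le K\sigma(\delta)$ for all small $\delta$.

On this event, extend the path from the dense set $\Theta_0$ by continuity. Off it, take a constant path. The bound on the modulus persists with another constant. Since (4.1) implies continuity in probability, the new process is a modification. $\Box$

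**Remark 4.1.** If $\Theta$ is also doubling, the graphs in part (ii) have bounded degrees, and a union bound gives the modulus $\delta^\alpha$. The loss in part (i) is thus caused by the non-doubling spaces that (1.1) admits.

## 5 Proofs

### 5.1 Proof of Lemma 1.1

It suffices to find a nonempty vertex set $S$ and measures with $\sum_iB^i|m_i|\le B^6\operatorname{card}(S)$ that serve all edges with an endpoint in $S$. Indeed, the remaining edges lie in the subgraph induced on the complement of $S$. We apply induction on $N$ to that subgraph and add the two families of measures.

For each vertex $x$ fix a shortest-path tree of its component, rooted at $x$. Let $\gamma_{z,x}$ be the walk from $z$ to $x$ in this tree. If $z'$ is the vertex reached after $i$ steps, then $\gamma_{z,x}^{(i)}=\gamma_{z',x}$. With the convention $B^{-\infty}=0$, put
$$Z(z):=\sum_xB^{-2d_G(z,x)},\qquad S_T:=\{z\mid Z(z)\ge T\}\quad(T>0).$$
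The triangle inequality gives
$$Z(z)\le B^{2d_G(z,z')}Z(z').\tag{5.1}$$

Let $uv$ be an edge with $u\in S_T$. Choose a vertex $x$ with probability $B^{-2d_G(u,x)}/Z(u)$, and take the walks $\gamma_{u,x}$ and $\gamma_{v,x}$. Let $\Gamma$ be either of them.

Suppose that the event $\{|\Gamma|\ge i,\ \Gamma^{(i)}=\gamma_{z,y}\}$ has positive probability. On this event $x=y$, and necessarily
$$d_G(u,y)\ge i-1+d_G(z,y),\qquad d_G(u,z)\le i+1.$$
Put $b_i:=B^{2i+2}$. By (5.1),
$$\max\{T,Z(z)/b_i\}\le Z(u)\le b_iZ(z).$$
Consequently (1.6) holds for the measures
$$m_i^T(\gamma_{z,y}):=B^{2-2i-2d_G(z,y)}\,\frac{\mathbf 1_{\{T\le b_iZ(z)\}}}{\max\{T,Z(z)/b_i\}},$$
which do not depend on the edge $uv$.

It remains to choose $T$. The integral of the last fraction over $T\in\,]0,\infty[$ equals $1+2\ln b_i$. Summing over $y$, $z$ and $i$, and using $B\ge2$, we find
$$\begin{aligned}\int_0^\infty\sum_iB^i|m_i^T|\,dT&=B^2\sum_iB^{-i}\big(1+4(i+1)\ln B\big)\sum_zZ(z)\\&\le B^2(2+16\ln B)\sum_zZ(z)\\&\le B^6\int_0^{\max Z}\operatorname{card}(S_T)\,dT.\end{aligned}$$
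Hence some $T\in\,]0,\max Z]$ satisfies $\sum_iB^i|m_i^T|\le B^6\operatorname{card}(S_T)$. The set $S=S_T$ is nonempty, as required. $\Box$

### 5.2 Proof of Theorem 1.1

Part (i) is contained in Proposition 3.1. For part (ii) we first treat a single scale.

**Proposition 5.1.** *Let the edges of a graph with at most $N$ vertices carry random lengths $Y_e\ge0$, with arbitrary dependence. Let $H$ be the largest shortest-path distance, for these lengths, between two adjacent vertices.*

*(i) If $\mathbb E[\varphi(Y_e)]\le1$ for all $e$, then $\mathbb E[H]\le900\,\Psi(N)$.*

*(ii) If $p\ge1$ and $\mathbb E[Y_e^p]\le1$ for all $e$, then $\|H\|_{L^p}\le256\,N^{1/p}$.*

**Proof.** Take the measures of Lemma 1.1. Let $Y(\gamma)$ be the length of the first edge of $\gamma$, with $Y(\gamma)=0$ if $|\gamma|=0$. Fix the lengths for the moment. By (1.6) and Jensen's inequality, the $\mathsf P$-mean of $Y(\Gamma^{(i)})\mathbf 1_{\{|\Gamma|\ge i\}}$ is at most
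$$W_i:=\min\Big\{\varphi^{-1}\Big(\int\varphi(Y)\,dm_i\Big),\ \int Y\,dm_i\Big\}.$$
The two walks attached to an edge connect its endpoints, and $W_i$ does not depend on the edge. Hence $H\le2\sum_iW_i$.

(i) Put $\chi(u):=\min\{\varphi^{-1}(u),\,u\varphi^{-1}(1)\}$, a nondecreasing function. Jensen's inequality and (1.5) give $\mathbb E[W_i]\le\chi(B^{6-i}N)$.

Given $A\ge2$, take $B=2A^{1/6}$. The terms with $i\le6$ contribute at most $7\varphi^{-1}(64AN)\le448\,\varphi^{-1}(AN)$. The others contribute at most
$$\sum_{j\ge1}\chi(B^{-j}N)\le\frac1{\ln B}\int_0^N\chi(u)\,\frac{du}u\le\frac{\varphi^{-1}(1)+I(N)}{\ln B}\le2\varphi^{-1}(1)+\frac{6I(N)}{\ln A}.$$
Taking the infimum over $A$ proves the claim.

(ii) Take $\varphi(x)=x^p$ and $B=2^p$. Then $\|W_i\|_{L^p}\le|m_i|^{1/p}\le2^{6-i}N^{1/p}$, and Minkowski's inequality applies. $\Box$

**Proof of Theorem 1.1 (ii).** For $k\in\mathbb Z$ choose sets $V_k\subseteq V_{k+1}$ that are maximal in $\Theta$ with mutual distances greater than $2^{-k}$. They consist of one point for very negative $k$ and equal $\Theta$ for large $k$.

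Give each $z\in V_{k+1}\setminus V_k$ a parent $\pi(z)\in V_k$ at distance at most $2^{-k}$. Let $W$ be the maximum of $2^k\xi(z,\pi(z))$ over all such $k$ and $z$. This maximum has at most $N$ terms. So $\mathbb E[\varphi(W)]\le N$, and therefore $\mathbb E[W]\le\varphi^{-1}(N)$.

Form a graph $G_k$ by joining points of $V_k$ at distance at most $5\cdot2^{-k}$ and discarding isolated vertices. A vertex of $G_k$ that lies in $V_{k-4}$ has a neighbour in $V_k\setminus V_{k-4}$. Two such vertices have no common neighbour, because their distance exceeds $16\cdot2^{-k}$. So $G_k$ has at most $2\operatorname{card}(V_k\setminus V_{k-4})$ vertices, and the disjoint union of all the $G_k$ has at most $8N$.

Give the edge $xy$ of $G_k$ the length $2^k\xi(x,y)/5$, and define $H$ for the disjoint union as in Proposition 5.1. By that proposition and (1.3), $\mathbb E[H]\le21600\,\Psi(N)$.

Now let $2^{-k-1}<d_\Theta(\theta,\vartheta)\le2^{-k}$. Following parents takes $\theta$ to a point $\theta_k\in V_k$ with
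$$d_\Theta(\theta,\theta_k)\le2^{1-k},\qquad\xi(\theta,\theta_k)\le2^{1-k}W,$$
and likewise for $\vartheta$. The points $\theta_k$ and $\vartheta_k$ are equal or adjacent in $G_k$. By the triangle inequality in $\mathcal X$, $\xi(\theta_k,\vartheta_k)\le5\cdot2^{-k}H$. Altogether
$$\frac{\xi(\theta,\vartheta)}{d_\Theta(\theta,\vartheta)}\le8W+10H,$$
and taking expectations of the maximum finishes the proof. $\Box$

### 5.3 Proofs of Theorem 1.2 and Corollary 2.2

**Proof of Theorem 1.2 (i).** For each $k\ge1$ take the block and the process of Proposition 3.1 with $N=N_k$, independently for different $k$. Multiply the $k$-th process by $e^{-k}$, assemble the blocks by Lemma 3.2, and put $X_o=0$. Then $\|X_x\|_\varphi\le d_\Theta(x,o)$ for all $x$, so (1.2) also holds between different blocks.

Finiteness of the entropy integral implies $\varphi^{-1}(u)=o(u^{1/t})$, and hence $\Psi(u)=o(u^{1/t})$. On $V_k$ we have $0\le X\le e^{-k}\Psi(N_k)$, which tends to $0$. So the paths are continuous. For $e^{-k}<\delta\le e^{1-k}$,
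$$w(\Theta,\delta)\ge\frac{e^{-k}\Psi(N_k)}{800}\ge\frac{\delta\,\Psi(\delta^{-t})}{800e}.$$

For the integral term we add the standard tree example. Put $\eta_l=2^{-l/t}$. On $\mathbb T=\{0,1\}^{\mathbb N}$, let two sequences have distance $\eta_l$ if their longest common prefix has length $l$. The covering numbers of $\mathbb T$ are at most $2\eta^{-t}$ for $\eta\le1$. With $U$ uniform on $\mathbb T$, define
$$X_\theta:=\sum_{l\ge1}c_l\,\mathbf 1_{\{\theta\text{ and }U\text{ agree in the first }l\text{ places}\}},\qquad c_l:=(\eta_{l-1}-\eta_l)\,\varphi^{-1}(2^{l-1}).$$
We have $c_l\le\int_{\eta_l}^{\eta_{l-1}}\varphi^{-1}(\eta^{-t})\,d\eta\le2c_l$. So the series converges uniformly, and the paths are continuous.

If $\theta$ and $\vartheta$ have distance $\eta_j$, only the terms with $l>j$ contribute to $X_\theta-X_\vartheta$. The $l$-th term has Orlicz norm $\eta_{l-1}-\eta_l$. This proves (1.2) on $\mathbb T$, and in the same way $\|X_\theta\|_\varphi\le1$.

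Given $\delta\in\,]0,1]$, choose $j$ with $2^{-1/t}\delta<\eta_j\le\delta$. A point $\vartheta$ at distance $\eta_j$ from $U$ satisfies
$$X_U-X_\vartheta=\sum_{l>j}c_l\ge2^{-1-1/t}\int_0^\delta\varphi^{-1}(\eta^{-t})\,d\eta.$$
Finally, adjoin $\mathbb T$ to $\Theta$. Place all its points at distance $1$ from $o$, and measure distances to the blocks through $o$. The resulting space and process have all the stated properties. $\Box$

**Proof of Theorem 1.2 (ii).** By monotone convergence we may assume that $\overline\Theta$ is finite. Put $r_k=2^{-k}\delta$. Choose $r_k$-nets $\Theta_k\subseteq\Theta$ with $N(r_k)$ points, and maps $\pi_k\colon\Theta\to\Theta_k$ that move points by at most $r_k$.

Fix $l\in\mathbb N$. The composition $\pi_0\circ\dots\circ\pi_l$ moves points by at most $2\delta$. Hence
$$w(\overline\Theta,\delta)\le w(\Theta_0,5\delta)+2\sum_{k<l}\max_{z\in\Theta_{k+1}}\xi(z,\pi_k(z))+2\max_{\theta\in\overline\Theta}\xi(\theta,\pi_l(\theta)).\tag{5.2}$$
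By Theorem 1.1 (ii), the first term has mean at most $5K\delta\,\Psi(N(\delta))$. By Jensen's inequality, the $k$-th maximum in the sum has mean at most
$$r_k\,\varphi^{-1}(N(r_{k+1}))\le4\int_{r_{k+2}}^{r_{k+1}}\varphi^{-1}(N(\eta))\,d\eta.$$
The last maximum has mean at most $r_l\,\varphi^{-1}(\operatorname{card}\overline\Theta)$. Letting $l\to\infty$ gives the claim. $\Box$

**Proof of Corollary 2.2.** If $p<1$, replace $d_{\mathcal X}$ by the metric $d_{\mathcal X}^{\,p}$ and $p$ by $1$. So let $p\ge1$, and take $L^p$-norms in (5.2).

Apply Proposition 5.1 (ii) to the graph joining points of $\Theta_0$ at distance at most $5\delta$. It bounds the first term by $256\,(M(5\delta)^qC\delta^{-t})^{1/p}$. The $k$-th maximum in the sum has norm at most $(Mr_k^qCr_{k+1}^{-t})^{1/p}$. Since $q>t$, these norms add up to at most $(MC\delta^{q-t})^{1/p}$ times a constant depending only on $p$, $q$ and $t$. The last term of (5.2) tends to $0$ in $L^p$. $\Box$
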